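# On the Locality of Convolutional Neural Networks and Generalization Performance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kabkab, Hand and Chellappa showed that a Convolutional Neural Network (CNN) of depth $d$ generalizes from a training set of size proportional to $d^4$, with a constant polynomial in the image side $n$. For piecewise rational activations, the best general method gives $d^3\log n$. We show that the locality of convolutions lowers the exponent further. With weights and inputs unrestricted, order $d^{8/3}$ samples suffice, up to logarithmic factors, for images of polynomial size. For large images and boundedly many pooling layers, the bound becomes $d^2\log n$, which we prove optimal. The lower bound also holds for tanh networks. The upper bounds cover piecewise rational approximations of tanh, but not tanh itself.**

## I. Introduction

A basic question about Convolutional Neural Networks (CNNs) is how the required amount of training data grows with depth. Following Baum and Haussler [2], Kabkab, Hand and Chellappa [1] studied this question through the VC dimension. Their main theorem implies that $M'd^4$ examples suffice for $d$ convolutional layers, where $M'$ grows like $n^8$ for $n\times n$ images. The theorem is stated for tanh, with the remark that other activations are equally allowed.

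Sharper tools are available for general networks with $W$ parameters, $U$ units and $L$ layers. For tanh, the VC dimension is $O(W^2U^2)$ [4] and can be $\Omega(W^2)$ [5]. For piecewise linear activations it is $O(WL\log U)$ [7]. For piecewise polynomial activations, the best bounds we know of are $O(WU)$ [3], [7] and $O(WL^2+WL\log U)$ [6], [7]. The layer-by-layer argument behind the last bound has also been used for CNNs [8], [9]. Norm-based bounds such as [10] are of a different kind, as they restrict the weights.

The networks of [1] contain contrast normalization, so they are not piecewise linear even when the activation is. Each of their $d$ layers tests polynomials of degree up to $n^{O(d)}$ in $O(d)$ parameters. The layer-by-layer argument pays for this degree at every layer and gives $O(d^3\log n)$.

In this paper, we pay for the degree only a few times per *block* of layers. For every piecewise rational activation, with $s$ layers that pool, we bound the VC dimension by

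$$O\Big(\big(d^{8/3}(\log n)^{2/3}+(s+1)d^2\log n\big)\log d\Big).$$

For the usual pooling, which at least halves the image side, $s\le\log n$. When $s=O(1)$ and $\log n\ge d^3$, we obtain $O(d^2\log n)$ together with a matching lower bound. We do not improve the upper bound for exact tanh.

Our starting point is the idea of counting all tests that a computation might perform [3], [12]. Within $k$ layers a unit depends on only $O(k^3)$ others, except through the normalization means, which couple the whole image. The main step is to treat these means as free variables without paying the full degree for each of them.

Section II describes the architecture, section III contains the results and their proofs, and section IV compares the bounds on specific architectures.

## II. Network architecture

We use the model of [1], which is adapted from [13]. The input consists of real feature maps with sides at most $n$. Each of the $d$ convolutional layers applies the following sublayers, where $i$ indexes maps and $j$ indexes pixels:

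(i) *a filter bank sublayer*, $y_i=a_i\,\varphi\big(\sum_{i'}F_{ii'}*x_{i'}\big)$, with stride one and trainable $a_i$ and $F_{ii'}$.

(ii) *a rectification sublayer*, $\bar y=\max\{0,y\}$.

(iii) *a pooling and subsampling sublayer*, whose output $z$ consists of maxima or averages over windows of any size and stride. We let $s$ be the number of layers in which this sublayer is not the identity.

(iv) *a local contrast normalization sublayer*, which uses a fixed positive window $w$ to compute

$$v_{ij}=z_{ij}-\sum_{i',o}w_o z_{i',j+o},\qquad \sigma_j=\sum_{i,o}w_o v_{i,j+o}^2,\qquad \mu=\operatorname{mean}_j\sigma_j,$$

and outputs $v_{ij}/\max\{\mu,\sigma_j\}$. Entries outside a map are read as zero, and $0/0=0$.

A fixed fully connected network with piecewise rational activations and a thresholded output follows.

Except in Theorem 2, $\varphi$ is *piecewise rational*. This means that $\mathbb R$ splits into finitely many intervals, on each of which $\varphi$ is a rational function without poles. Examples are the identity, the clipped identity, $z/(1+|z|)$ and all splines.

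The numbers of maps and the sizes of the filters and normalization windows are bounded by a constant. Implied constants depend only on this bound, on $\varphi$ and on the fully connected part. They do not depend on $n$ or on the pooling windows. The parameters form an arbitrary vector $\theta\in\mathbb R^t$, with $t=O(d)$. We assume $d,n\ge2$, take $\log$ to base 2, and put

$$\Lambda=d\log n.$$

## III. Relationship between locality, depth and generalization performance

### A. Problem formulation

Fix an architecture, and let $\mathcal H^d$ be the set of boolean functions it implements as $\theta$ varies. Its growth function $\Pi(N)$ is the largest number of labelings it induces on $N$ inputs. A training set $S$ is drawn i.i.d. from $\mathcal D_S$ and labeled by a target function. We write $\hat e_S(h)$ for the training error of $h$, and $e_S(h)$, $e_T(h)$ for its errors under $\mathcal D_S$ and under the testing distribution $\mathcal D_T$.

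We divide each convolutional layer into seven *levels* of scalar *units*, computing $y,\bar y,z,v,\sigma,\mu$ and the output. The fully connected part adds $O(1)$ levels. A unit first evaluates some *tests*, which are polynomials in its inputs and $\theta$. Their signs in $\{-,0,+\}$ then select a rational formula for its output. For example, a normalized output tests $\mu-\sigma_j$, $\mu$ and $\sigma_j$. Impossible sign combinations select the formula $0$.

Tests and formulas have degree at most some $e=O(1)$. Means have at most $n^2$ inputs and no tests. Units of the $s$ nontrivial pooling levels have at most $n^2$ inputs and $n^4$ tests. All other units have $O(1)$ inputs and tests. The *pattern* of an input is the vector of signs of all tests, and it determines the label.

Fix an input. Once signs are prescribed for the units on which a given unit depends, its inputs can be written as fractions $p_i/q_i$ of polynomials in $\theta$. To continue the recursion, we multiply its tests by $\prod q_i^{2e}$, and the numerator and denominator of its formula by $\prod q_i^{e}$. If the prescribed signs are the true ones at $\theta$, then by induction no denominator vanishes at $\theta$, and the resulting polynomial tests have the true signs. Each unit multiplies degrees by at most a constant times its number of inputs. Hence all these polynomials have degree at most

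$$\Delta=(O(n^2))^{7d+O(1)}=2^{O(\Lambda)}.\tag{1}$$

### B. Counting sign patterns

A polynomial in two groups of variables has *bidegree* $(\Delta,D)$ if its degrees in the two groups are at most $\Delta\ge1$ and $D\ge1$. We use two classical facts.

**(W)** Any $A$ polynomials of degree at most $\Delta$ in $r$ real variables have $(O(A\Delta))^r$ sign vectors. If they are nonzero, the complement of their zero sets has $(O(A\Delta))^r$ connected components [14], [3].

**(B)** The solution set of a system of equations of bidegree $(\Delta,D)$ on $\mathbb C^a\times\mathbb C^b$ has at most $\binom{a+b}{a}\Delta^aD^b$ irreducible components. This is Bézout's inequality [15, Example 12.3.1] applied to the Segre–Veronese embedding.

By a *tree* we mean a decision tree that branches on signs of polynomials. A *joint outcome* of several trees is a tuple of leaves reached from a common point. The first lemma reduces many trees to few. It adapts the critical point arguments of [14], [4].

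**Lemma 1** *Consider $A$ trees of depth at most $T$, with tests of bidegree $(\Delta,D)$ in $(\theta,u)\in\mathbb R^t\times\mathbb R^m$, and let $r=t+m$. If every set of at most $r$ trees has at most $P$ joint outcomes, then all the trees together have at most*

$$P\,(2AT+1)^r\,\Delta^t\,(4D)^{2r}$$

*joint outcomes.*

*Proof:* Choose a witness point for each joint outcome. Choose $\xi>0$ so that every nonzero value of a test at a witness exceeds $4\xi$ in absolute value. Associate a closed set with each leaf by changing the conditions on its path as follows:

- Replace $\pm Q>0$ by $\pm Q\ge c$, with $c\in(3\xi,4\xi)$.
- Replace $Q=0$ by $Q\ge c$ and $-Q\ge c'$, with $c,c'\in(-2\xi,-\xi)$.

Every constraint of every leaf receives its own constant. Each witness lies in the sets of its leaves, and different leaves of one tree have disjoint sets.

Write the constraints as $G_\iota\ge c_\iota$. By Sard's theorem, we may choose the constants so that, for every set $I$ of constraints, $(c_\iota)_{\iota\in I}$ is a regular value of $(G_\iota)_{\iota\in I}$. The corresponding equations then define a manifold, which is empty if $|I|>r$. Next choose $z_0\in\mathbb R^r$ so that the squared distance to $z_0$ has only nondegenerate critical points on each of these manifolds. Almost every $z_0$ has this property [17, Theorem 6.6].

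Given a joint outcome, take a point $z$ nearest to $z_0$ in the intersection of its closed sets. By disjointness, $z$ determines the outcome. Let $I$ be the set of its constraints that are tight at $z$. Then $|I|\le r$, and for suitable multipliers $\lambda$ the pair $(z,\lambda)$ is a nonsingular solution of

$$G_\iota(z)=c_\iota\ \ (\iota\in I),\qquad z-z_0=\sum_{\iota\in I}\lambda_\iota\nabla G_\iota(z).$$

This system has bidegree $(\Delta,D+1)$ in $\theta$ and $(u,\lambda)$. By (B), it has at most $\Delta^t(4D)^{2r}$ isolated solutions.

It remains to count the sets $I$. We name the tree of each constraint and its position along the path, in at most $(2AT+1)^r$ ways. We then name the leaves of these at most $r$ trees. They are part of a joint outcome, so there are at most $P$ choices. ■

The second lemma is a form of one-block quantifier elimination [16]. We include a proof because we need the exponent of $\Delta$ to be independent of the number of eliminated variables.

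**Lemma 2** *Let each of $E_1,\dots,E_A\subseteq\mathbb R^t$ be the projection of a subset of $\mathbb R^t\times\mathbb R^k$ defined by a conjunction of at most $T$ sign conditions of bidegree $(\Delta,D)$, where $T,k\ge1$ and $D\ge2$. Then the number of distinct vectors $(1(\theta\in E_a))_{a\le A}$ is at most*

$$\big(A\,\Delta\,(2TD)^{O(k)}\big)^t.$$

*Proof:* Let $X$ contain one $\theta$ for each such vector. Fix a set $E=E_a$, and choose a witness $u$ for each $\theta\in X\cap E$. Form a list of polynomials $G_\iota$ consisting of

- $R^2-|u|^2$, with $R$ larger than the norms of the witnesses;
- $\pm Q-\xi$ for each condition $\pm Q>0$, with $\xi>0$ so small that these are positive at the witnesses;
- $\eta+Q$ and $\eta-Q$ for each condition $Q=0$.

Put $\psi(\theta)=\max_u\min_\iota G_\iota(\theta,u)$. Because of the first polynomial, the maximum is attained and $\psi$ is continuous. If $\eta>0$, then $\psi>0$ on $X\cap E$. If $\eta=0$, then $\psi<0$ on $X\setminus E$, and this persists for small $\eta>0$. Fix such an $\eta$.

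We show that the graph of $\psi$ lies in a hypersurface of degree $\Delta(2TD)^{O(k)}$. At a maximizer $u$, the convex hull of the $u$-gradients of the minimal $G_\iota$ contains $0$, since otherwise some direction would increase them all. By Carathéodory's theorem, $z=\psi(\theta)$ therefore satisfies

$$G_\iota(\theta,u)=z\ \ (\iota\in I),\qquad \sum_{\iota\in I}\lambda_\iota\nabla_uG_\iota(\theta,u)=0,\qquad\sum_{\iota\in I}\lambda_\iota=1\tag{2}$$

for some $u$, $\lambda$ and $I$ with $|I|\le k+1$.

Let $Z\subseteq\mathbb C^{t+1}$ be the constructible set of pairs $(\theta,z)$ for which one of these systems has a complex solution. For fixed $\theta$, on the smooth part of any irreducible component of (2),

$$\mathrm dz=\sum_\iota\lambda_\iota\,\mathrm dz=\sum_\iota\lambda_\iota\nabla_uG_\iota\cdot\mathrm du=0.$$

So $z$ takes finitely many values for each $\theta$, and $\dim Z\le t$.

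Let $Y$ be the union of the $t$-dimensional components of the Zariski closure $\bar Z$. The other components project into a proper algebraic subset of $\mathbb C^t$. Hence $Y$ contains $(\theta,\psi(\theta))$ for a dense set of real $\theta$, and by continuity for all of them.

A generic complex line meets $\bar Z$ in exactly $\deg Y$ points, all lying in $Z$. Restricted to this line, (2) has bidegree $(\Delta,D)$ in the line parameter and $(u,\lambda)$. The line parameter takes finitely many values on the solution set, so it is constant on each irreducible component. By (B),

$$\deg Y\le(2T+2)^{k+1}(2k+2)\,\Delta D^{2k+1}.$$

Taking the real or imaginary part of an equation of $Y$, we get a nonzero real polynomial $H_a(\theta,z)$ of at most this degree that vanishes on the graph of $\psi=\psi_a$.

Choose $z_0$ such that no $H_a(\cdot,z_0)$ is identically zero, and so close to $0$ that $\psi_a-z_0$ has the sign of $\psi_a$ on $X$ for every $a$. Move the points of $X$ slightly into $\{\prod_aH_a(\cdot,z_0)\ne0\}$, preserving these signs. Each $\psi_a-z_0$ has constant sign on every connected component of this set. The moved points thus lie in different components, and (W) finishes the proof. ■

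### C. Same training and testing distribution

For $1\le k\le d$, a *$k$-block* is a run of at most $7k$ consecutive convolutional levels containing no nontrivial pooling level. On $t$ inputs, counting one level at a time would give $2^{O(tk\Lambda)}$ sign vectors for a $k$-block. The next lemma removes the factor $k$ from $\Lambda$.

**Lemma 3** *Fix a $k$-block, $t$ inputs, and the signs of all tests preceding the block on these inputs. As $\theta$ ranges over the parameters producing these signs, the number $V$ of sign vectors of the block's tests satisfies both*

$$\log V=O\big(t(\Lambda+k^4)\big)\quad\text{and}\quad\log V=O\big(t(\Lambda+k^3)\log 2k\big).$$

*Proof:* *1) Freeing the means.* The block contains at most $k$ means. For the $i$-th input, replace them by free variables $u_i\in\mathbb R^k$.

The *cone* of a remaining unit consists of that unit and all remaining units of the block on which it now depends. Every remaining connection moves by $O(1)$ pixels. A cone therefore has $O(k^2)$ units per level and $O(k^3)$ units in total.

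For each input and each unit, form the tree that performs the tests of its cone level by level, clearing denominators as in section III-A. Values from before the block are fixed fractions in $\theta$. We get $A=O(tkn^2)$ trees of depth at most $T=O(k^3)$. Their tests have bidegree $(\Delta,D)$, with $\Delta$ as in (1) and $D=2^{O(k)}$, because all units in a cone have $O(1)$ inputs.

When the $u_i$ equal the true means, the trees return the true signs. So $V$ is at most the number of joint outcomes over all $(\theta,u_1,\dots,u_t)$. Apply Lemma 1 with $r=t(k+1)$. Since $k\log n\le\Lambda$ and $k\log d=O(k^2+d)$, it gives

$$\log V\le\log P+O\big(t(\Lambda+k^2)\big),\tag{3}$$

where $P$ bounds the number of joint outcomes of any $r$ or fewer trees. The estimate $P\le3^{Tr}$ proves the first bound.

*2) Lists at a fixed parameter.* Let $G$ be a set of at most $k+1$ trees belonging to one input. Its *list* $\mathcal L_G(\theta)$ is the set of its joint outcomes as $u\in\mathbb R^k$ varies and $\theta$ stays fixed.

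Reveal an outcome one level at a time. Given the earlier signs, the next level contributes $O(k^3)$ fixed polynomials of degree at most $D$ in $k$ variables. By (W), for every $\theta$,

$$|\mathcal L_G(\theta)|\le L:=\big(O(k^3D)\big)^{7k^2}=2^{O(k^3)}.\tag{4}$$

*3) Merging the lists.* Fix at most $r$ trees. Divide them into groups of at most $k+1$ trees, each group belonging to a single input. At most $t+r/(k+1)=2t$ groups are needed.

Within every group, start from singletons and merge the current sets in pairs. After $\lceil\log(k+1)\rceil$ rounds, each group is a single set. We maintain a partition of $\mathbb R^t$ such that the lists of all current sets are constant on each part.

In the initial round, the list of a singleton is a subset of its at most $3^T$ leaves. In a later round, fix a part of the existing partition. On this part $\mathcal L_{G\cup G'}(\theta)$ is a subset of the *fixed* set $\mathcal L_G\times\mathcal L_{G'}$, which has at most $L^2$ elements by (4). In both cases there are at most $r\,2^{O(k^3)}$ candidate outcomes, counted over all current sets.

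A candidate belongs to its list exactly when $\theta$ lies in the projection of a set defined by at most $(k+1)T$ sign conditions on $(\theta,u)\in\mathbb R^t\times\mathbb R^k$. By Lemma 2, splitting the part into $2^{O(t(\Lambda+k^3))}$ pieces makes all the new lists constant. These lists again satisfy (4), so the number of candidates does not grow from round to round.

The final partition has $2^{O(t(\Lambda+k^3)\log2k)}$ parts. On each part the chosen trees have at most $L^{2t}$ joint outcomes. Thus $\log P=O(t(\Lambda+k^3)\log 2k)$, and (3) proves the second bound. ■

We can now bound the capacity of the whole network. Define

$$B_1=\big(d^{8/3}(\log n)^{2/3}+(s+1)d^2\log n\big)\log d,$$

$$B_2=d^{11/4}(\log n)^{3/4}+(s+1)d^2\log n.$$

**Lemma 4** *There is a constant $\alpha$ such that, with $B=\alpha\min\{B_1,B_2\}$,*

$$\Pi(N)\le2^BN^t\quad(N\ge1),\qquad \mathrm{VCdim}(\mathcal H^d)=O(B).$$

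*Proof:* We first bound the number $P$ of joint patterns of $t$ inputs. The nontrivial pooling levels cut the other convolutional levels into at most $s+1$ runs. These divide into at most $d/k+s+1$ blocks, each a $k$-block.

Given the earlier signs, a nontrivial pooling level or a fully connected level tests $O(tn^6)$ polynomials of degree at most $\Delta$. By (W), it multiplies the count by $2^{O(t\Lambda)}$. For the blocks we use the second bound of Lemma 3 with $k=\min\{d,\lceil\Lambda^{1/3}\rceil\}$. This gives

$$\log P=O\big(t\,(d\Lambda^{-1/3}+s+1)\,\Lambda\log d\big)=O(B_1).$$

Using instead the first bound with $k=\min\{d,\lceil\Lambda^{1/4}\rceil\}$ gives

$$\log P=O\big(t\,(d\Lambda^{-1/4}+s+1)\,\Lambda\big)=O(B_2).$$

Now take $N$ inputs. The entire computation on one input is a tree of depth $O(dn^6)$, with tests of degree at most $\Delta$ in $\theta$. Lemma 1 with $m=0$ and $D=1$ yields $\Pi(N)\le P\,2^{O(t\Lambda)}N^t$, which is the first claim.

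If $N$ inputs are shattered, then $N\le B+t\log N$. Hence $N=O(B+t\log t)=O(B)$. ■

This leads to our main result, which replaces [1, Theorem 1] for piecewise rational activations.

**Theorem 1** *Let $0<\epsilon,\delta<1$ and $0<\gamma\le1$, and let $B$ be as in Lemma 4. If*

$$|S|\ge\frac{8}{\gamma^2\epsilon}\Big(B+t\ln\frac{16t}{\gamma^2\epsilon}+\ln\frac8\delta\Big),\tag{5}$$

*then, with probability at least $1-\delta$, every $h\in\mathcal H^d$ with $\hat e_S(h)\le(1-\gamma)\epsilon$ satisfies $e_S(h)\le\epsilon$.*

*Proof:* Put $m=|S|$ and $\eta=\gamma^2\epsilon$. The probability that some $h$ violates the conclusion is at most $8\,\Pi(2m)\exp(-\eta m/4)$ [18, Theorem A3.1], [2]. The measurability condition required there holds because our class is semialgebraic. From $\ln x\le x$ we get

$$t\ln 2m\le\frac{\eta m}{8}+t\ln\frac{16t}{\eta}.$$

By Lemma 4, the natural logarithm of the failure probability is at most $\ln8+B+t\ln(16t/\eta)-\eta m/8$. By (5), this is at most $\ln\delta$. ■

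In (5), the factor $\ln(1/\epsilon)$ multiplies only $t=O(d)$, whereas in [1] it multiplies the entire VC bound.

We next prove a converse. It uses digit extraction [6], [7] and the simulation of linear and threshold units by sigmoids [5]. A logarithmic dependence on the input length is known for transformers [11]. In our construction, the only communication between pixels before the last layer is the scalar $\mu$.

**Theorem 2** *Suppose that $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi(z)\to\pm1$ as $z\to\pm\infty$, as holds for tanh and the clipped identity. For all sufficiently large $d$ and all $n\ge2$, there is an architecture with $O(1)$ maps, $1\times1$ filters and normalization windows, and $s=1$, for which*

$$\mathrm{VCdim}(\mathcal H^d)=\Omega(d^2\log n).$$

*Proof:* Only the last layer pools, over the whole image. The fully connected part is one linear threshold unit.

*1) Ideal layers.* A *state* assigns a vector $z(j)$ of $O(1)$ nonnegative channels to each of the $J=n^2$ pixels. An *ideal layer* designates a channel $b\not\equiv0$ and sets

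$$\omega(j)=\max\{\operatorname{mean}(b^2),\,b(j)^2\}.$$

It computes each new channel from a linear form $\ell$ shared by all pixels, either as $\max\{0,\ell(z(j))\}/\omega(j)$ or as $1(\ell(z(j))>0)$. In the second case we require $\ell(z(j))\neq0$. The first layer has $\omega=1$.

Actual layers approximate ideal ones on any finite set of inputs. To see this, store $b$ unscaled, store the other channels multiplied by $\zeta>0$, and add a zero map with index $0$. If $y$ denotes the stored values, the normalized outputs $x$ satisfy $x_i-x_0=y_i/\max\{\mu,\sigma\}$. As $\zeta\to0$, we have $\sigma_j\to\kappa\,b(j)^2$ for a constant $\kappa>0$. The next filters can therefore form quantities converging to $\ell(z(j))/\omega(j)$.

Moreover, $\varphi(\zeta x)/\zeta\to x$ uniformly on bounded sets, and $\varphi(x/\zeta)\to\operatorname{sign}x$ uniformly away from $0$. After rectification, these give the two kinds of channel, and the coefficients $a_i$ supply the storage scales. In unscaled coordinates, each layer converges uniformly near every state that occurs, and the ideal layer is continuous there. Hence the compositions converge.

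*2) Counting across the image.* Let $\nu=\lfloor\log(J-1)\rfloor\ge\log n$ and $M=2^\nu$. Number $M$ *data* pixels by $j=0,\dots,M-1$, and call the others *spare*.

We keep a channel $\mathbf 1$ equal to one and a channel $\mathbf m$ indicating the spare pixels. Both are regenerated by thresholds in every layer. Choosing $b=\mathbf 1$ gives $\omega=1$, so we can copy channels and compute rectified or thresholded affine functions. Working channels are kept at zero on spare pixels by subtracting a large multiple of $\mathbf m$ from their linear forms.

Let $\chi$ be a working channel just produced by a threshold, and let $C=\sum_j\chi(j)$. For $0<\eta\le1/J$, compute

$$b=\sqrt{J/(J-M)}\;\mathbf m+\sqrt{J\eta}\;\chi.$$

Then $\operatorname{mean}(b^2)=1+\eta C$, while $b^2\le1$ on data pixels. A layer that designates $b$ thus has $\omega=1+\eta C$ at every data pixel. Let this layer copy the working channels and also make a rectified linear copy of $\mathbf 1$, which has the value $1/(1+\eta C)$. The following layer computes

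$$\frac1\eta\Big(1-\frac1{1+\eta C}\Big)=\frac{C}{1+\eta C}.$$

As $\eta\to0$, these three layers deliver $C$ to every data pixel and leave the working channels unchanged. All thresholds in the program below have nonzero arguments. By induction, their outputs are exact for small $\eta$, and the working channels converge to their intended values.

*3) Shattering.* We use inputs indexed by $(i,h,\beta)\in\{1,\dots,r\}^2\times\{1,\dots,\nu\}$. Data pixel $j$ holds $i$, $h$, $j$ and the $\beta$-th binary digit $\mathrm{bit}_\beta(j)$.

Given a labeling, let $D_{ih}\in\{0,\dots,M-1\}$ be the integer whose $\beta$-th binary digit is the label of $(i,h,\beta)$. Put

$$A_i=\sum_{h=1}^rD_{ih}M^{-h}+\tfrac12M^{-r}.$$

The network has two further working channels, $x$ and $f$, both initially zero. First, for $i'=1,\dots,r$, it adds

$$A_{i'}\big(1(i>i'-\tfrac12)-1(i>i'+\tfrac12)\big)$$

to $x$. This leaves $x=A_i$.

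Then, for $h'=1,\dots,r$, it sets $\chi(j)=1(Mx>j+1)$ and obtains the count $C=\lfloor Mx\rfloor=D_{ih'}$. It replaces $x$ by $Mx-C$ and adds

$$1\big(|C-j|+|h-h'|+1-\mathrm{bit}_\beta(j)<\tfrac12\big)$$

to $f$. The last term of $A_i$ ensures that $Mx$ is never an integer.

At the end, $f$ is the indicator of one pixel if the label is $1$, and vanishes otherwise. After maximum or average pooling, the sign of $f-\mathbf 1/(2J)$ gives the label. The output unit reads this sign by subtracting the zero map, since the last normalization then only divides by a positive number.

We fix $\eta$ small enough, and then $\zeta$. The program uses $O(r)$ layers and can be padded with copying layers. Taking $r=\Theta(d)$, we have shattered $r^2\nu=\Omega(d^2\log n)$ inputs. ■

If $s=O(1)$ and $\log n\ge d^3$, then $B_2=O(d^2\log n)$. With the clipped identity, the architectures of Theorem 2 therefore have VC dimension $\Theta(d^2\log n)$ in this range. By the general lower bound $\Omega(\mathrm{VCdim}/\epsilon)$ of [19], every learning algorithm for them needs $\Omega(d^2\log n/\epsilon)$ examples on some distribution, for small $\epsilon$ and $\delta$.

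### D. Different training and testing distributions

As in [1], [20], let $\tau=2\sup_E|\Pr_{\mathcal D_S}[E]-\Pr_{\mathcal D_T}[E]|$, where $E$ ranges over measurable sets. The improvement carries over to this setting.

**Theorem 3** *Let $0<\epsilon',\delta<1$, $0<\gamma'\le1$ and $\gamma'\epsilon'>\tau/2$. Suppose that (5) holds with $\epsilon=\epsilon'-\tau/2$ and $\gamma=(\gamma'\epsilon'-\tau/2)/\epsilon$. Then, with probability at least $1-\delta$, every $h\in\mathcal H^d$ with $\hat e_S(h)\le(1-\gamma')\epsilon'$ satisfies $e_T(h)\le\epsilon'$.*

*Proof:* We have $0<\gamma\le1$ and $(1-\gamma)\epsilon=(1-\gamma')\epsilon'$, so Theorem 1 gives $e_S(h)\le\epsilon$. Applying the definition of $\tau$ to the set on which $h$ errs gives $e_T(h)\le e_S(h)+\tau/2$. ■

## IV. Comparison of bounds

### A. Architectures

The table lists the order of the VC bounds for square images. The layer-by-layer column is the argument of [6], [7] applied with the degree (1).

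| Architecture | Bound of [1] | Layer by layer | This paper |
|---|---|---|---|
| $3\times3$ filters, $s=0$, $n=\Theta(d)$ | $d^{12}$ | $d^3\log d$ | $d^{8/3}\log^{5/3}d$ |
| $s=O(1)$, $\log n\ge d^3$ | at least $d^2n^8$ | $d^3\log n$ | $d^2\log n$ (optimal) |
| $s=d$, $\log n=\Theta(d)$ | $2^{\Theta(d)}$ | $d^4$ | $d^4$ |

The entries for [1] exceed $d^4$ because they include the dependence of its constant on $n$. The last row shows that our gain over the layer-by-layer argument requires runs of layers without pooling.

Counting arithmetic operations as in [3] gives $O(d^2n^2)$ for disjoint pooling windows, which is preferable for very small images. However, if a constant fraction of the layers use unpadded filters larger than $1\times1$, then $n=\Omega(d)$, and that bound is of order at least $d^4$.

### B. Activations

Our upper bounds remain valid if the normalization sublayers are replaced by the identity. For plain CNNs with piecewise quadratic activations and the geometry of the first row, they improve the $O(WL^2)=O(d^3)$ bound of [6], [7] by a power of $d$.

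Suppose next that $\varphi$ has $O(1)$ pieces, but that their degree $e\ge2$ is allowed to grow. In our proofs, $e$ enters only through $\log\Delta$ and $\log D$, which are multiplied by $O(\log e)$. Hence so is $B$.

Now tanh is analytic and bounded in the strip $|\operatorname{Im}z|\le\pi/4$. By Bernstein's approximation theorem, it is within $2^{-b}$ of a polynomial of degree $O(b^2)$ on $[-b,b]$. Outside this interval it is within $2^{-b}$ of $\pm1$. Networks that evaluate tanh in this way, with $b\ge2$, satisfy Theorem 1 with $B$ multiplied by $O(\log b)$. This gives no bound for exact tanh, since arbitrarily small errors can change a label.

## V. Conclusion

We showed that the locality of a CNN reduces the number of examples it needs, even though normalization couples all pixels in every layer. For piecewise rational activations, images of polynomial size and the usual subsampling, the depth exponent is at most $8/3$, compared with $4$ in [1] and $3$ from general methods. For large images with boundedly many pooling layers, the worst-case VC dimension is exactly of order $d^2\log n$. It remains open to determine the exponent between $2$ and $8/3$ for images of polynomial size, and to obtain comparable upper bounds for exact tanh.
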